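# Eliciting ambiguity under hedging with an auxiliary urn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who hedges across the tasks of an experiment conceals her ambiguity about a natural event. I show that an auxiliary Ellsberg urn can reveal it, even if she can commit to any randomization. Consider maxmin preferences that treat urn and event as independent, with an unknown but positive amount of ambiguity about the urn. One report and two draws from the urn reveal the belief interval of the event exactly. One draw from each of any finite number of urns does not suffice. With $2k$ draws, such agents respond to any $k+1$ convex tasks exactly as they would to each task alone. For variational and smooth preferences, isolation obtains in the limit of many draws, under nondegeneracy conditions on the urn and bounds on the stakes.

---

Ambiguity about an event shows in the comparison of several choices. Experiments therefore pose several tasks and usually pay one of them at random. But randomization is itself a hedge against ambiguity (Raiffa, 1961), so the payment scheme can remove what the experiment is meant to measure. Baillon, Halevy and Li (2022a) estimate that about half of their ambiguity-averse participants integrate tasks in this way. In this paper, I construct mechanisms that remain valid when the agent hedges perfectly.

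### 1.1 The Belief Interval and the Hedging Problem

Schmidt (2019) describes the ambiguity perceived about an event $E$ by the *belief interval* $B=[a,b]$ of probabilities that the agent considers relevant. He elicits it with *mixing bets*. Given odds $q$, the agent picks $x\in[0,1]$ and wins a prize with probability $xq$ if $E$ occurs and $(1-x)(1-q)$ otherwise. A maxmin agent who faces only this bet mixes if $a<1-q<b$ and takes one side if $1-q\notin B$. Varying $q$ traces out $B$.

This argument requires *isolation*: each bet must be treated as the only one. An agent who evaluates the randomly paid experiment as a whole chooses a single act from a convex set. By the minimax theorem, all her answers are then best responses to one probability. Schmidt discusses this problem and adjusts for it in a structural model. I ask whether the design of the experiment can remove it.

### 1.2 Bets with an Auxiliary Urn

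The elicitor has an urn with an unknown share $\theta$ of red balls. All mechanisms in this paper have the following form.

1. The agent submits one report.
2. The natural event is observed once, and $n$ balls are drawn with replacement.
3. The agent wins a fixed prize with a probability that depends on the report, the event and the colors.

The event need not be repeatable. The elicitor does not know how much ambiguity the agent perceives about the urn.

### 1.3 Illustration: A Simple Bet with Two Draws

Code two draws as $R_1,R_2\in\{-1,1\}$, each with mean $t=2\theta-1$. For this illustration only, suppose the elicitor knows some $\eta>0$ such that the agent considers every $t\in[-\eta,\eta]$ possible, whatever the probability $p\in B$ of the event. The agent reports $x\in[0,1]$ and $h\in[0,1/4]$. Her winning probability is an increasing affine function of
$$(1-h)\big[R_1R_2+\eta(R_1+R_2)(\mathbf 1_E-x)\big]-\eta^2h^2/2 .$$
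Thus she buys the event at price $x$ if both balls are red, sells it if neither is, and receives a bonus for matching colors.

The bracket has expectation $t^2+2\eta t(p-x)$, which is smallest at $t=-\eta(p-x)$. Her maxmin value is therefore
$$-\eta^2\Big[(1-h)\max_{p\in B}(p-x)^2+h^2/2\Big].$$
She chooses $x=(a+b)/2$ and $h=(b-a)^2/4$, so $B=[x-\sqrt h,\,x+\sqrt h]$. Hedging does not help. Randomizing $x$ is the same as reporting its mean, and randomizing $h$ is strictly worse.

A coin that selects between buying and selling would cancel the two positions. The urn does not, because the agent fears a low $p$ together with a red urn and a high $p$ together with the opposite urn.

### 1.4 Theoretical Results

The main results dispense with the known constant $\eta$. First consider maxmin agents who treat event and urn as independent and whose interval for $\theta$ has positive length. That interval may be arbitrarily short and may lie anywhere.

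* One fixed scoring rule with two draws reveals the belief interval of every such agent exactly (Theorem 1).
* This is minimal. An unambiguous device fails, and so does one draw from each of finitely many ambiguous urns (Theorem 2).
* Any experiment with $k+1$ compact convex tasks on a finite state space can be run with $2k$ draws so that isolation is exactly optimal. The agent also reveals the value of every task (Theorem 3).

For variational and smooth preferences, any interval revealed by the two-draw rule lies inside the belief interval. It converges to the belief interval for large prizes, given independence, an ambiguous urn and, in the smooth case, ambiguity aversion bounded away from zero. These are the guarantees that Schmidt derives under isolation.

At a fixed prize, isolation for these two classes obtains in the limit of many draws (Theorem 4). This result needs a nondegeneracy condition on the urn, winning probabilities in $[2/5,3/5]$ and a small side payment. It does not need independence between $p$ and $\theta$.

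### 1.5 Related Literature

Oechssler and Roomets (2014) and Bade (2015) show that random incentives allow hedging. Kuzmics (2017) shows that an agent with standard ambiguity-averse preferences who can commit to randomizing behaves as if she had a single prior. Baillon, Halevy and Li (2022b) restore incentive compatibility for agents who perceive the randomization as preceding the event. My results need no such assumption on the selection of tasks. They are consistent with Kuzmics's theorem: the agent still best responds to one prior, but that prior correlates event and urn, and the belief interval can be recovered from the correlation.

A proper scoring rule elicits a single worst-case distribution from a maxmin agent (Grünwald and Dawid, 2004; Chambers, 2008; Bailie and Derr, 2025). Seidenfeld, Schervish and Kadane (2012) prove an impossibility result for scoring imprecise forecasts. Singh, Chau and Muandet (2025) obtain strict propriety by randomizing over rules that aggregate the forecaster's priors. Here the agent keeps her own preferences and may hedge across any randomization.

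Ambiguity has been used as a design instrument by Bose and Renou (2014), Di Tillio, Kos and Messner (2017), and, for elicitation, Bose and Daripa (2022). In the contracting problem of Dütting et al. (2024), its power disappears when the agent can mix. To my knowledge, exact elicitation with an instrument of unknown ambiguity, against an agent who mixes, is new, as is the minimal number of draws.

I borrow several tools. These are scores based on repeated observations (Casalaina-Martin et al., 2017), dominance by projection (Predd et al., 2009), the identification of a mixture from three conditionally independent signals (Kruskal, 1977), full insurance of an ambiguity-averse agent (Bose, Ozdenoren and Pape, 2006), and rapidly alternating events (Machina, 2004).

Section 2 treats a single event and Section 3 general experiments. Section 4 discusses robustness and Section 5 concludes. All proofs are in the appendix.

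## 2 The Belief Interval under Hedging

Let $S$ be a finite set of natural states. A *model* is a pair $(p,\theta)\in\Delta(S)\times[0,1]$. Under this model the state has distribution $p$, and the draws $X_1,\dots,X_n$ are Bernoulli$(\theta)$, independent of each other and of the state.

As in Anscombe and Aumann (1963), an *act* $F:S\times\{0,1\}^n\to[0,1]$ gives the probability of winning the prize. Write $F(p,\theta)$ for its expectation. The prize has utility $u>0$ and not winning has utility $0$.

**Definition 1 (mechanism).** A mechanism consists of a compact metric space of reports and a continuous assignment of an act $F_r$ to each report $r$. A *strategy* is a probability distribution $\sigma$ on reports. It is *optimal* if $F_\sigma=\int F_r\,d\sigma(r)$ is a most preferred act among those generated by strategies.

The agent therefore hedges fully and can commit to her randomization. Any objective randomization by the elicitor, including the random payment of one task, is already contained in $F_r$.

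### 2.1 Preferences

I consider the preferences of Gilboa and Schmeidler (1989), Maccheroni, Marinacci and Rustichini (2006), and Klibanoff, Marinacci and Mukerji (2005).

**Assumptions 1 (maxmin).** Preferences are represented by
$$V(F)=\min_{p\in C,\ \theta\in D}F(p,\theta),$$
where $C\subset\Delta(S)$ is compact and convex and $D=[\theta_1,\theta_2]$. The urn is *ambiguous* if $\theta_1<\theta_2$.

**Assumptions 2 (variational).** Preferences are represented by
$$V(F)=\inf_{p,\theta}\{uF(p,\theta)+c(p,\theta)\},$$
where $c$ takes values in $[0,\infty]$ and has infimum $0$.

**Assumptions 3 (smooth).** Preferences are represented by
$$V(F)=\int\phi\big(uF(p,\theta)\big)\,d\mu(p,\theta),$$
where $\mu$ is a probability measure and $\phi$ is continuously differentiable with $\phi'>0$.

The set of *relevant models* is $C\times D$, the closure of $\{c<\infty\}$, or the support of $\mu$, respectively.

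In the rest of this section $S=\{E,E^c\}$, and $p$ denotes the probability of $E$. The belief interval $B=[a,b]$ is the smallest interval that contains the $p$ of every relevant model.

Preferences *respect* $B$ if an act is strictly preferred whenever it has a strictly higher winning probability under every model in $B\times[0,1]$. All three classes respect their belief interval.

### 2.2 Two Draws

Consider the observable vector
$$Z=\Big(\tfrac{X_1+X_2}{2},\ X_1X_2,\ \mathbf 1_E,\ \mathbf 1_E\tfrac{X_1+X_2}{2},\ \mathbf 1_EX_1X_2\Big).$$
Its expectation is $M(p,\theta)=(\theta,\theta^2,p,p\theta,p\theta^2)$. The agent reports a point $y$ in the convex hull $Y$ of $M([0,1]^2)$. This amounts to a joint forecast of the event and the number of red balls.

A report implies a variance of $\theta$ and a covariance of $\theta$ and $p$,
$$v(y)=y_2-y_1^2,\qquad \chi(y)=y_4-y_1y_3 .$$
Define
$$\Phi(y)=v-v^2+\frac1{100}\Big[v^3\chi-\frac{v^4}{6}\,(y_3^2+y_4^2+y_5^2)\Big],\qquad L_y(x)=\Phi(y)+\nabla\Phi(y)\cdot(x-y).$$

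The *two-draw rule* is $F_y=\frac12-\kappa L_y(Z)$, where the constant $\kappa>0$ is small enough that all $F_y$ take values in $[0,1]$. The appendix shows that $\Phi$ is concave, so this is a proper scoring rule in the form of Savage (1971).

**Definition 2 (revealed interval).** For a report with $v(y)>0$, let
$$H_0=\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix},\qquad H_1=\begin{pmatrix}y_3&y_4\\y_4&y_5\end{pmatrix}.$$
The revealed interval $\hat B(y)$ is the closed interval between the two roots $\lambda$ of $\det(H_1-\lambda H_0)=0$. Reports with $v(y)=0$ reveal no interval.

The roots are real because $H_0$ is positive definite.

**Theorem 1 (two draws).** *The two-draw rule has the following properties.*

*(i) If preferences respect $B$, every optimal strategy either is concentrated on reports with $v=0$, or is a single report $y$ with $v(y)>0$ and $\hat B(y)\subset B$.*

*(ii) Under Assumptions 1 with an ambiguous urn, the unique optimal strategy is a single report $y^*$, and $\hat B(y^*)=B$.*

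*(iii) Let the set of relevant models be $B\times D$, where $D$ is an interval of positive length. Let Assumptions 2 hold, or Assumptions 3 with $\phi$ twice continuously differentiable and $-\phi''/\phi'\ge\alpha>0$ on $[0,\infty)$. Then for large $u$ every optimal strategy is a single report, and the endpoints of its revealed interval converge to $a$ and $b$ as $u\to\infty$.*

Each part of $\Phi$ has a separate role. The leading part $v-v^2$ asks the agent to predict the urn, so her worst case mixes the two ends of $D$, wherever they are. The covariance term pairs the low end of $D$ with $a$ and the high end with $b$. The last term makes the rule strictly proper where $v>0$, and is too small to disturb this pairing. She thus reports a mixture of the models $(a,\theta_1)$ and $(b,\theta_2)$, which Definition 2 decomposes.

For comparison, take an expected utility agent whose prior makes $p$ and $\theta$ independent, with $\theta$ nondegenerate. She reports $H_1=y_3H_0$, and her revealed interval is her probability of $E$.

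### 2.3 Unambiguous Urns and Single Draws

Both the ambiguity of the urn and the second draw from it are needed.

**Theorem 2 (necessity).**

*(i) Take any mechanism with $n$ draws and any maxmin agent $(B,D)$. There is a $p\in B$ such that each of her optimal strategies is within $n(\theta_2-\theta_1)$ of optimal for the agent $(\{p\},D)$. In particular, if the urn is unambiguous, her behavior is optimal for an expected utility agent.*

*(ii) Take any mechanism that uses $N\ge0$ urns and one draw from each, and consider maxmin agents with sets of models $B\times D_1\times\dots\times D_N$. There are intervals $B'\subsetneq B$ and $D_1,\dots,D_N$, all of positive length, such that every optimal strategy under $B$ is also optimal under $B'$.*

Hence a design with finitely many draws can reveal the belief interval of all maxmin agents with ambiguous urns if and only if some urn is sampled at least twice.

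## 3 General Experiments

Return to an arbitrary finite $S$. A *task* is a nonempty compact convex set $A_i\subset[0,1]^S$ of acts that do not depend on the urn. Mixing bets, budget sets and single acts are examples. A finite menu enters through its convex hull, which a randomizing agent can reach anyway. The *value* of the task is $V_i=\max_{f\in A_i}V(f)$.

In the following mechanisms, the report includes a choice $f_i\in A_i$ from each task.

**Definition 3 (isolation).** A strategy *isolates* if its mean choices $\bar f_i$ satisfy $V(\bar f_i)=V_i$ for all $i$.

This is exactly how the agent would behave in task $i$ if it were the only one.

### 3.1 Maxmin Preferences

Let the tasks be $A_0,\dots,A_k$ with $k\ge1$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Its extremal points on $[-1,1]$ are $x_i=\cos(i\pi/k)$, with Lagrange basis polynomials $\ell_i$. Put $w_0=w_k=1/(2k)$ and $w_i=1/k$ otherwise.

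The agent reports an interval $[z-\delta,z+\delta]\subset[0,1]$ for the urn. For each task she reports a choice $f_i\in A_i$ and a claimed value $\nu_i\in[0,1]$. Define
$$s=\delta^k,\qquad P(\theta)=\delta^kT_k\Big(\frac{\theta-z}{\delta}\Big),\qquad P_i(\theta)=\delta^k\ell_i\Big(\frac{\theta-z}{\delta}\Big).$$
These are polynomials in $(\theta,z,\delta)$ and so are defined at $\delta=0$ as well. For $\varepsilon>0$, set
$$\Lambda(\nu)=\frac12+\frac\varepsilon2\sum_iw_i(1+\nu_i)^2 .$$
Her expected score is
$$\Pi(p,\theta)=-\big(1-2\Lambda(\nu)s^2\big)P(\theta)^2-\Lambda(\nu)s^4+\varepsilon s^2\sum_i(1+\nu_i)(p\cdot f_i-\nu_i)P_i(\theta)^2. \tag{1}$$

The score has degree at most $2k$ in $\theta$. To implement it, replace $\theta^j$ by $X_1\cdots X_j$ and $p\cdot f_i$ by the payoff of $f_i$ in the realized state. The result is bounded uniformly over reports, so one increasing affine map turns it into a winning probability.

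**Theorem 3 (exact isolation).** *For each $k\ge1$ there is an $\varepsilon>0$, depending only on $k$, with the following property. Under Assumptions 1 with an ambiguous urn, a strategy is optimal in mechanism (1), which uses $2k$ draws, if and only if it isolates and, with probability one, reports $[z-\delta,z+\delta]=D$ and $\nu_i=V_i$ for all $i$.*

The first two terms of (1) lead the agent to choose the Chebyshev polynomial of her own interval $D$. Its square has $k+1$ equal maxima, so she regards $k+1$ compositions of the urn as equally bad. The last term attaches one task to each of them. She then fears a different composition for each task, and her choice in one task cannot insure another.

Taking single acts as tasks, any finite list of maxmin values can be elicited exactly. This includes the belief intervals of several logically related events, and the matching probabilities used by Baillon et al. (2018). Since these values determine supporting hyperplanes of $C$, the whole set of priors can be recovered to any given accuracy, with a number of draws that does not depend on the agent.

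### 3.2 Variational and Smooth Preferences

Mechanism (1) scales the tasks down. This is harmless for maxmin preferences but changes choices in the other two classes. The next mechanism keeps the stakes. Fix the prize and normalize $u=1$.

Let $A_1,\dots,A_k\subset[2/5,3/5]^S$ be tasks, with $k\ge2$, and fix $0<\gamma<1/k$. In each task the agent chooses $f_i\in A_i$ and surrenders an amount $t_i\in[0,1/5]$ of winning probability. Part of it is returned in all tasks, so that task $i$ pays
$$g_i=f_i-t_i+\gamma\sum_j(t_j-t_j^2).$$

The urn determines which task counts. Let $\zeta_1,\dots,\zeta_k$ be the zeros of $T_k$, and let
$$h_i(x)=(1-x\zeta_i)\left(\frac{T_k(x)}{k(x-\zeta_i)}\right)^2 .$$
These polynomials are nonnegative on $[-1,1]$, sum to one, and satisfy $h_i(\zeta_i)=1$ (Fejér, 1916).

Let $h_i^m(x)$ be the probability that $i$ is the most frequent outcome in $m$ independent trials with distribution $(h_1(x),\dots,h_k(x))$, with ties going to the lowest index. Define the polynomials
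$$\lambda_i^m(\theta)=h_i^m\big(T_m(2\theta-1)\big).$$
*Mechanism $m$* pays
$$F(p,\theta)=\sum_i\lambda_i^m(\theta)\,p\cdot g_i . \tag{2}$$

For variational preferences, write $c_0(p)=\inf_\theta c(p,\theta)$.

**Theorem 4 (isolation at fixed stakes).** *Each mechanism $m$ can be implemented exactly with finitely many draws. Moreover:*

*(i) Let Assumptions 2 hold. Suppose there is a $\delta>0$ such that, for each $p$ with $c_0(p)<\infty$, we have $c(p,\cdot)=c_0(p)$ on some closed interval of length $\delta$. If $m\ge\pi/\delta$, a strategy is optimal if and only if it isolates and $t_i=V_i-\min_jV_j$ for all $i$ with probability one.*

*(ii) Let Assumptions 2 hold. Suppose that, for each $p$ with $c_0(p)<\infty$ and each $\eta>0$, we have $c(p,\cdot)<c_0(p)+\eta$ on some interval of positive length. Along any sequence of optimal strategies with $m\to\infty$, $V(\bar f_i)\to V_i$, and $t_i\to V_i-\min_jV_j$ in probability.*

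*(iii) Let Assumptions 3 hold, and let $\theta$ have a density under $\mu$. Suppose $\gamma<\gamma_k\min_{[0,1]}\phi'/\max_{[0,1]}\phi'$, where $\gamma_k>0$ depends only on $k$. Along any sequence of optimal strategies with $m\to\infty$, $V(\bar f_i)\to V_i$.*

The condition in (ii) holds, for example, if the cost is a sum of a cost for $p$ and a cost for $\theta$, and the latter is continuous on an interval of positive length and infinite elsewhere. None of the three parts requires such separability. Part (iii) does not require concavity of $\phi$ and thus includes ambiguity seeking.

## 4 Robustness

### 4.1 Partial Hedging

Some agents hedge less than fully. Suppose an agent values a single report at $V(F_r)$ and a strategy at no more than $V(F_\sigma)$. For concave $V$ this covers any weighted average of $V(F_\sigma)$ and $\int V(F_r)\,d\sigma$, as in Saito (2015).

In the settings of Theorems 1, 3 and 4, the proofs show that a full hedger from the three classes has an optimal single report. The partial hedger can obtain the same value, so each of her optimal strategies is also optimal for the full hedger. The conclusions about optimal strategies therefore apply to her as well, and the degree of hedging need not be known.

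### 4.2 Strength of Incentives

The incentives in Theorems 1 and 3 are strict but small, and I have not optimized the constants. By Theorem 2(i), incentives must vanish with the ambiguity of the urn when the number of draws is fixed. With noisy participants, the bet in Section 1.3 is the more natural starting point, at the price of a known $\eta$.

### 4.3 Perception of the Urn

The exact results in Theorems 1(ii) and 3 use the product form $C\times D$. The inner bound in Theorem 1(i) does not.

The proof of Theorem 1(ii) applies to any compact set $D$ with at least two points, so an urn with finitely many balls suffices. Theorems 3 and 4 treat $\theta$ as continuous, as for a spinner with a concealed sector.

Throughout, the agent is assumed to reduce the draws and the final lottery to a winning probability within each model. Probability weighting and aversion to compound objects are not covered. The experiment of Jabarian and Lazarus (2022) on two draws from an ambiguous urn suggests that this assumption should be tested in applications.

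## 5 Discussion

Hedging makes an agent act as if she had a single prior. When payments depend only on the event and on objective devices, that prior reduces to one probability and the belief interval is lost. With an ambiguous urn, it becomes a mixture of models, and two draws suffice to recover both ends of a maxmin belief interval from it. Ambiguity about a single natural event is thus observable at the individual level without assuming isolation.

The results replace that assumption with one about a device that the elicitor controls. How participants respond to such bets is an empirical question. On the theoretical side, the strongest incentives attainable with a given number of draws remain open, as does the case of $\alpha$-maxmin preferences.

## Appendix: Proofs

### Proof of Theorem 1

*Step 1: Concavity.* Write $\tau=y_1$, $w=(y_3,y_4,y_5)$ and $g=v^3\chi-v^4|w|^2/6$. On $Y$ we have $0\le v\le1/4$, $|\chi|\le1/4$ and $|w|^2\le3$.

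Dots denote derivatives along a line segment in $Y$. Then
$$\ddot v=-2\dot\tau^2,\qquad |\dot\chi|\le\sqrt2|\dot w|+|\dot\tau|,\qquad |\ddot\chi|\le2|\dot\tau||\dot w|,$$
and
$$\ddot g=(6v\chi-2v^2|w|^2)\dot v^2+\big(3v^2\chi-\tfrac23v^3|w|^2\big)\ddot v+6v^2\dot v\dot\chi+v^3\ddot\chi-\tfrac83v^3\dot v\,(w\cdot\dot w)-\tfrac13v^4|\dot w|^2 .$$

Put $\xi=v^2|\dot w|$. The first five terms are at most, respectively,
$$\tfrac38\dot v^2,\qquad \tfrac5{32}\dot\tau^2,\qquad 6\sqrt2|\dot v|\xi+\tfrac38|\dot v\dot\tau|,\qquad \tfrac12|\dot\tau|\xi,\qquad \tfrac2{\sqrt3}|\dot v|\xi .$$
Hence
$$\ddot g\le\dot v^2+\dot\tau^2+10|\dot v|\xi+\tfrac12|\dot\tau|\xi-\tfrac13\xi^2\le151\dot v^2+2\dot\tau^2-\tfrac1{12}\xi^2,$$
where I used $10|\dot v|\xi\le150\dot v^2+\xi^2/6$ and $|\dot\tau|\xi/2\le\frac34\dot\tau^2+\xi^2/12$.

The second derivative of $v-v^2$ is $(1-2v)\ddot v-2\dot v^2\le-\dot\tau^2-2\dot v^2$. Therefore
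$$\ddot\Phi\le-0.49\,\dot v^2-0.98\,\dot\tau^2-\xi^2/1200 .$$
This is nonpositive, and it is negative whenever $v>0$ and $\dot y\ne0$.

Since $v$ is concave, it is positive inside any segment on which it is positive at an endpoint. Consequently $d(x,y)=L_y(x)-\Phi(x)$ satisfies
$$d(x,y)\ge0,\quad\text{with strict inequality if }x\ne y\text{ and }\max\{v(x),v(y)\}>0. \tag{3}$$

*Step 2: Part (i).* Let $K$ be the convex hull of $M(B\times[0,1])$. Given a strategy $\sigma$, the function $L_\sigma=\int L_y\,d\sigma(y)$ is affine. Let $\bar y$ minimize $L_\sigma-\Phi$ on $K$. The first-order condition gives
$$L_\sigma(x)-L_{\bar y}(x)\ge L_\sigma(\bar y)-\Phi(\bar y)=\int d(\bar y,y)\,d\sigma(y)\qquad\text{for all }x\in K.$$

So the report $\bar y$ does at least as well as $\sigma$ under every model in $B\times[0,1]$. If $\sigma$ is optimal, the integral must vanish. By (3), either $v(\bar y)=0$ and $\sigma$ is concentrated on $\{v=0\}$, or $v(\bar y)>0$ and $\sigma$ is the single report $\bar y$.

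In the second case, $H_0$ and $H_1$ are the means of $(1,\theta)^\top(1,\theta)$ and $p\,(1,\theta)^\top(1,\theta)$ under a distribution with $p\in[a,b]$. Thus $H_1-aH_0$ and $bH_0-H_1$ are positive semidefinite, and both roots lie in $[a,b]$.

*Step 3: Part (ii).* Now let $K$ be the convex hull of $M(B\times D)$. The agent minimizes $\max_KL_\sigma$. Let $y^*$ maximize $\Phi$ on $K$.

Since $|g|\le v^3$, the function $\Phi$ is zero where $v=0$ and positive where $v>0$. The urn is ambiguous, so $K$ contains points with $v>0$. Hence $v(y^*)>0$.

The first-order condition gives $L_{y^*}\le\Phi(y^*)$ on $K$. For any strategy,
$$\max_KL_\sigma\ge L_\sigma(y^*)=\Phi(y^*)+\int d(y^*,y)\,d\sigma(y). \tag{4}$$
By (3), the report $y^*$ is the unique optimal strategy.

Write $y^*$ as a finite mixture, with positive weights, of points $M(p,\theta)$ with $(p,\theta)\in B\times D$. Because $L_{y^*}(y^*)=\Phi(y^*)$, each of these points maximizes $L_{y^*}$ on $K$. With the partial derivatives $\Phi_j$ and all other coefficients evaluated at $y^*$,
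$$L_{y^*}(M(p,\theta))=\text{const}+\Phi_1\theta+\Phi_2\theta^2+p\,\beta(\theta),$$
$$\beta(\theta)=\frac{v^3}{100}\Big[\theta-\tau-\frac v3\,(y_3+y_4\theta+y_5\theta^2)\Big].$$

The coefficient of $\theta^2$ is $\Phi_2+p\Phi_5\ge\frac12-\frac2{100}>0$. By strict convexity, only $\theta_1$ and $\theta_2$ occur in the mixture. Both occur, because $v>0$. It follows that
$$\theta_1<\tau<\theta_2,\qquad v=(\theta_2-\tau)(\tau-\theta_1)<\theta_2-\tau .$$
Since $0\le y_3+y_4\theta+y_5\theta^2\le3$, we obtain $\beta(\theta_1)<0<\beta(\theta_2)$.

So $\theta_1$ occurs only with $p=a$, and $\theta_2$ only with $p=b$. That is,
$$y^*=\rho M(a,\theta_1)+(1-\rho)M(b,\theta_2)\qquad\text{for some }\rho\in(0,1).$$
Therefore
$$\det(H_1-\lambda H_0)=\rho(1-\rho)(\theta_2-\theta_1)^2(a-\lambda)(b-\lambda),$$
and $\hat B(y^*)=[a,b]$.

*Step 4: Part (iii).* Let $V_\infty(F)=\min_{B\times D}F(p,\theta)$. Variational preferences are represented by $\inf\{F+c/u\}$. Smooth preferences are represented by $u^{-1}\phi^{-1}(\int\phi(uF)\,d\mu)$. Since $\phi$ is an increasing concave transform of $-e^{-\alpha x}$, Jensen's inequality places the latter between $V_\infty(F)$ and
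$$-\frac1{\alpha u}\log\int e^{-\alpha uF}\,d\mu .$$

This bound and the variational functional are $1$-Lipschitz in $F$, and both converge pointwise to $V_\infty$. The convergence is therefore uniform on the compact set of acts.

By (4), optimal strategies $\sigma_u$ satisfy $\int d(y^*,y)\,d\sigma_u(y)\to0$. The continuous function $d(y^*,\cdot)$ vanishes only at $y^*$, so it is bounded away from zero on $\{v=0\}$. By part (i), $\sigma_u$ is a single report for large $u$, and this report converges to $y^*$. The roots in Definition 2 are continuous on $\{v>0\}$. ∎

### Proof of Theorem 2

*Part (i).* Let $W(B,D)$ be the optimal value of agent $(B,D)$, and fix $\theta\in D$. The acts $F_\sigma$ form a compact convex set, and $F_\sigma(p,\theta)$ is affine in $p$. By the minimax theorem, $W(B,\{\theta\})=W(\{p\},\{\theta\})$ for some $p\in B$.

Coupling the draws shows that the winning probability of any act is $n$-Lipschitz in $\theta$. Hence
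$$W(B,D)\ge W(\{p\},\{\theta\})-n(\theta_2-\theta_1)\ge W(\{p\},D)-n(\theta_2-\theta_1).$$
An optimal strategy of $(B,D)$ gives the agent $(\{p\},D)$ at least $W(B,D)$, which proves the claim.

*Part (ii).* Write a model as $x=(x_0,\dots,x_N)$, where $x_0=p$ and the other coordinates are the compositions of the urns. With one draw per urn, each $F_r(x)$ is affine in every coordinate. The function $G(x)=\max_rF_r(x)$ is continuous, so the sets
$$U_j=\Big\{x\in(0,1)^{N+1}: G(x)>\min_{t\in[0,1]}G(t,x_{-j})\Big\}$$
are open.

Start from the box $(0,1)^{N+1}$ and go through $j=0,\dots,N$. If the current box meets $U_j$, replace it by an open box contained in the intersection. Otherwise put $j$ into an index set $J$. On the final box $O$, the function $G$ does not depend on the coordinates in $J$, and $O\subset U_j$ for $j\notin J$.

Pick $x^*\in O$ and an act $F=F_r$ with $F(x^*)=G(x^*)$. It has two properties.

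First, consider the slice of $O$ through $x^*$ on which only the coordinates in $J$ vary. There $F\le G=F(x^*)$. A function that is affine in each coordinate is harmonic, so $F$ is constant on the slice by the maximum principle.

Second, $\partial_jF(x^*)\ne0$ for $j\notin J$. Otherwise $G(t,x^*_{-j})\ge F(t,x^*_{-j})=G(x^*)$ for all $t$, which contradicts $x^*\in U_j$.

Choose a closed box in $O$ with corner $x^*$ and sides of positive length. Let it extend in the direction of the sign of $\partial_jF(x^*)$ for each $j\notin J$, and let it be so small that these signs are constant on it. By the two properties, $F\ge G(x^*)$ on this box. No strategy yields more than $G(x^*)$ at $x^*$.

Thus the optimal value is $G(x^*)$ for this box and for every smaller box that contains $x^*$. Let $B,D_1,\dots,D_N$ be the sides of the box, and let $B'$ be the half of $B$ that contains $x_0^*$. Every optimal strategy under $B$ attains $G(x^*)$ under $B'$ as well. ∎

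### Proof of Theorem 3

Let $D=[z_*-\delta_*,z_*+\delta_*]$ with $\delta_*>0$. Denote the quantities belonging to this interval by $s_*$, $P^*$ and $P_i^*$. Put $\vartheta_j=z_*+\delta_*x_j$ and $\langle h\rangle=\sum_jw_jh(\vartheta_j)$. Then $|P^*|\le s_*$ on $D$, and
$$P^*(\vartheta_j)=(-1)^js_*,\qquad P_i^*(\vartheta_j)=s_*\mathbf 1_{i=j}.$$

For $0\le l<k$, the sum $\sum_jw_jT_k(x_j)T_l(x_j)$ is the mean of $\cos(k\varphi)\cos(l\varphi)$ over $2k$ equally spaced angles, which is zero. Thus $P^*$ is orthogonal under $\langle\cdot\rangle$ to all polynomials of degree below $k$. For any report, $P$ and $P^*$ have the same leading coefficient $2^{k-1}$. Therefore
$$\langle P^2\rangle=s_*^2+\Delta^2,\qquad\text{where }\Delta=\langle(P-P^*)^2\rangle^{1/2} .$$

Let $Q=\Delta^2+(s^2-s_*^2)^2$. The coefficient of $\theta^{k-1}$ in $P$ is $-k2^{k-1}z$. Hence $Q=0$ exactly when the reported interval is $D$.

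*Step 1: A uniform bound.* I show that there is a constant $K$, depending only on $k$, such that $b_{ij}=sP_i(\vartheta_j)$ satisfies
$$|b_{ij}-s_*^2\mathbf 1_{i=j}|\le K\sqrt Q. \tag{5}$$
All implied constants in this step depend only on $k$. The main claim is
$$|P_i(\vartheta_j)-P_i^*(\vartheta_j)|=O(N),\qquad\text{where }N=\Delta+|s-s_*|. \tag{6}$$

Both sides of (6) are unchanged by a common translation of $z$ and $z_*$, and are homogeneous of degree $k$ in $(z,\delta,z_*,\delta_*)$. So assume $z_*=0$ and $\delta_*=1$, and allow any $z\in\mathbb R$ and $\delta\ge0$. Put $\rho=|z|+|\delta-1|$. The difference in (6) is a polynomial of degree at most $k$ in $(z,\delta-1)$ that vanishes at the origin. It is therefore $O(\rho+\rho^k)$.

By equivalence of norms on polynomials of degree at most $k$, the coefficients of $P-P^*$ are $O(\Delta)$. In particular $|z|=O(N)$. Also $|\delta-1|\le|\delta^k-1|\le N$. Thus $\rho=O(N)$, which proves (6) when $\rho\le1$.

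If $\rho>1$, then $N$ is bounded away from zero, and it suffices to show $\rho^k=O(1+N)$. We have $\delta^k\le1+N$, which settles the case $|z|\le2\delta$. If $|z|>2\delta$, all roots of $P$ lie within $\delta$ of $z$, so
$$|z|^k/2\le|P(0)|=O(1+N).$$
This proves (6).

Return to the original scale and write
$$b_{ij}-s_*^2\mathbf 1_{i=j}=s\big(P_i(\vartheta_j)-P^*_i(\vartheta_j)\big)+s_*(s-s_*)\mathbf 1_{i=j}.$$
Now (5) follows from (6), from $s\le1$, and from $(s+s_*)|s-s_*|=|s^2-s_*^2|$.

Fix $0<\varepsilon\le1/4$ with $\varepsilon(2k+18)K^2\le1/4$. Then $1/2\le\Lambda\le1$. Since $s\le1/2$, also $1-2\Lambda s^2\ge1/2$.

*Step 2: An upper bound for every report.* By the minimax theorem, there is a $p_j\in C$ with $p_j\cdot f\le V_j$ for all $f\in A_j$. Average (1) over the models $(p_j,\vartheta_j)$ with weights $w_j$.

With $\Lambda=\Lambda(\nu)$, the first two terms of (1) average to
$$-s_*^2+\Lambda s_*^4-(1-2\Lambda s^2)\Delta^2-\Lambda(s^2-s_*^2)^2\le-s_*^2+\Lambda s_*^4-Q/2 .$$
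The last term averages to
$$\varepsilon\sum_jw_j\sum_i(1+\nu_i)(p_j\cdot f_i-\nu_i)\,b_{ij}^2 .$$

By (5), each inner summand with $i\ne j$ is at most $2K^2Q$. Put $e_j=V_j-\nu_j\in[-1,1]$. The summand with $i=j$ is at most
$$\begin{aligned}(1+\nu_j)e_jb_{jj}^2&\le(1+\nu_j)e_js_*^4+2|e_j|\big(2s_*^2K\sqrt Q+K^2Q\big)\\&\le\big[(1+\nu_j)e_j+e_j^2/4\big]s_*^4+18K^2Q .\end{aligned}$$

Write $\Lambda_*=\Lambda(V_0,\dots,V_k)$ and $W=-s_*^2+\Lambda_*s_*^4$. Using the identity
$$\tfrac12(1+\nu_j)^2+(1+\nu_j)e_j=\tfrac12(1+V_j)^2-\tfrac12e_j^2$$
and the choice of $\varepsilon$, we obtain
$$\sum_jw_j\Pi(p_j,\vartheta_j)\le W-\frac Q4-\frac{\varepsilon s_*^4}{4}\sum_jw_je_j^2. \tag{7}$$

The models $(p_j,\vartheta_j)$ lie in $C\times D$ and do not depend on the report. Integrating (7) shows that every strategy has maxmin score at most $W$. The score is strictly lower unless the strategy reports $D$ and all $V_j$ truthfully with probability one.

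*Step 3: Truthful reports.* For such a strategy, the expected score is
$$W+(1-2\Lambda_*s_*^2)\big(s_*^2-P^*(\theta)^2\big)+\varepsilon s_*^2\sum_i(1+V_i)(p\cdot\bar f_i-V_i)P_i^*(\theta)^2 .$$

If the strategy isolates, the last two terms are nonnegative on $C\times D$. It attains $W$ and is optimal. In particular, a single truthful report with optimal $f_i$ is optimal.

If it does not isolate, then $p\cdot\bar f_j<V_j$ for some $j$ and some $p\in C$. At the model $(p,\vartheta_j)$, the second term and all summands with $i\ne j$ vanish, so the score is below $W$. ∎

### Proof of Theorem 4

*Step 1: Implementation.* The polynomials $\lambda_i^m$ are nonnegative on $[0,1]$ and sum to one. Let $N$ be the number of red balls in $n$ draws, where $n$ is at least their degree. In $\lambda_i^m$, replace each $\theta^j$ by its unbiased estimator
$$\frac{N(N-1)\cdots(N-j+1)}{n(n-1)\cdots(n-j+1)},$$
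and call the result $\hat\lambda_i$.

For fixed $m$, we have $\hat\lambda_i-\lambda_i^m(N/n)\to0$ uniformly in $N$ as $n\to\infty$. Hence $\sum_i|\hat\lambda_i|\le5/3$ for large $n$. Each $g_i$ takes values in $[1/5,4/5]$. So
$$F=\tfrac12+\sum_i\hat\lambda_i\,\big(g_i-\tfrac12\big)$$
takes values in $[0,1]$, and its expectation is (2).

A strategy enters (2) through the means
$$\bar g_i=\bar f_i-\bar t_i+\bar b,\qquad \bar b=\gamma\sum_j\int(t_j-t_j^2)\,d\sigma .$$
By Jensen's inequality, the single report $(\bar f,\bar t)$ does at least as well as $\sigma$ under every model.

*Step 2: The variational objective.* Write $2\theta-1=\cos\varphi$ with $\varphi\in[0,\pi]$, so that $T_m(2\theta-1)=\cos m\varphi$. On a closed $\theta$-interval of length $\pi/m$, the angle $m\varphi$ varies by at least $2\pi$. Thus every $\lambda_i^m$ attains the value $1$ on every such interval.

For acts that do not depend on the urn, $V(g)=\inf_p\{p\cdot g+c_0(p)\}$. Since the $\lambda_i^m$ are convex weights and $c\ge c_0$,
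$$V(F_\sigma)\ge J(\sigma):=\min_iV(\bar g_i).$$

For the converse, take a minimizing $i$ and a $p$ that nearly attains $V(\bar g_i)$. In the interval provided by the hypothesis, choose $\theta$ with $\lambda_i^m(\theta)=1$. This gives $V(F_\sigma)=J(\sigma)$ in case (i), and $V(F_\sigma)\to J(\sigma)$ in case (ii). The convergence is uniform in $\sigma$, because all these functions are $1$-Lipschitz in $(\bar g_i)_i$, which ranges over a compact set.

*Step 3: Maximizers of $J$.* Let $\psi(t)=\gamma(t-t^2)$ and $\underline V=\min_iV_i$. Put $\ell=\min_i\{V(\bar f_i)-\bar t_i\}$. Then $1/5\le\ell\le\underline V$, and
$$0\le\bar t_i\le V(\bar f_i)-\ell\le V_i-\ell\le2/5 .$$
On $[0,2/5]$, the function $\psi$ is strictly increasing and strictly concave, with $k\psi'<1$. Therefore
$$J(\sigma)=\ell+\bar b\le\ell+\sum_i\psi(\bar t_i)\le\ell+\sum_i\psi(V_i-\ell)\le\underline V+\sum_i\psi(V_i-\underline V).$$

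Equality holds throughout if and only if $V(\bar f_i)=V_i$ and $t_i=V_i-\underline V$ almost surely for all $i$. These choices are feasible, since $V_i-\underline V\le1/5$. This proves (i).

In case (ii), the set of strategies is weakly compact and $J$ is continuous. By uniform convergence, every limit point of optimal strategies maximizes $J$. This proves (ii).

*Step 4: Smooth preferences.* Let $I_i=\{x\in[-1,1]:h_i(x)>h_j(x)\text{ for all }j\ne i\}$. The $h_i$ are distinct polynomials, so these disjoint sets cover $[-1,1]$ up to finitely many points. Each contains a neighborhood of $\zeta_i$. Define
$$\omega_i=\frac1\pi\int_0^\pi\mathbf 1_{I_i}(\cos\varphi)\,d\varphi>0,\qquad \gamma_k=\min_i\omega_i .$$

By the law of large numbers, $h_i^m\to\mathbf 1_{I_i}$ almost everywhere. By periodicity and dominated convergence,
$$\int_0^\pi|h_i^m-\mathbf 1_{I_i}|(\cos m\varphi)\,d\varphi=\int_0^\pi|h_i^m-\mathbf 1_{I_i}|(\cos\varphi)\,d\varphi\to0 .$$
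The angle $\varphi$ has a density under $\mu$, so $\lambda_i^m(\theta)-\mathbf 1_{I_i}(\cos m\varphi)\to0$ in $\mu$-probability.

The Riemann–Lebesgue lemma for bounded periodic functions states that
$$\int_0^\pi H(\varphi)\mathbf 1_{I_i}(\cos m\varphi)\,d\varphi\to\omega_i\int_0^\pi H(\varphi)\,d\varphi$$
for every integrable $H$. Take $H$ to be the density of $\varphi$ times the conditional expectation of $\phi(p\cdot\bar g_i)$ given $\varphi$. It follows that
$$V(F_\sigma)\to J(\sigma):=\sum_i\omega_iV(\bar g_i).$$
The convergence is again uniform, by a common Lipschitz bound.

With the extrema of $\phi'$ taken over $[0,1]$, we have
$$V(\bar g_i)\le V(\bar f_i)-\bar t_i\min\phi'+\bar b\max\phi',\qquad \bar b\le\gamma\sum_j\bar t_j .$$
Hence
$$J(\sigma)\le\sum_i\omega_iV(\bar f_i)-\big(\gamma_k\min\phi'-\gamma\max\phi'\big)\sum_i\bar t_i,$$
with equality when all $t_i$ are zero. The bracket is positive by assumption. So the maximizers of $J$ are exactly the isolating strategies with $t=0$. Every limit point of optimal strategies is such a maximizer, which proves (iii). ∎
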